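# A chord argument for $L_\infty$ minimization in geometric reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Hartley and Schaffalitzky that the largest reprojection error has a single minimum on the convex region in front of the cameras. The proof looks at one point in one image. It uses two facts: a camera preserves betweenness, and a chord of a disc runs through its interior. For two or more cameras, it shows that every local minimum is global, and that a minimum not lying on a line through two camera centres is unique. Examples show that this exception is necessary and that a minimum need not exist. The argument also shows that local minima are global in reconstruction with known rotations, and within each region of projective triangulation.

## 1 The triangulation problem

Let $\mathtt P_1,\dots,\mathtt P_n$, with $n\ge2$, be $3\times4$ camera matrices of rank 3, and let $\mathbf x_i\in\mathbb R^2$ be the point measured in view $i$. We write points of space as 4-vectors with last coordinate 1. The weight $w_i(\mathbf X)$ is the third entry of $\mathtt P_i\mathbf X$. When it is non-zero, the image $\mathbf p_i(\mathbf X)\in\mathbb R^2$ is defined by

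$$\mathtt P_i\mathbf X=w_i(\mathbf X)\begin{pmatrix}\mathbf p_i(\mathbf X)\\1\end{pmatrix}.\tag{1}$$

With the usual choice of sign for each $\mathtt P_i$, the region in front of the cameras is the open set

$$D=\{\mathbf X: w_i(\mathbf X)>0\text{ for all }i\}.$$

The $L_\infty$ triangulation problem is to minimize over $D$ the function

$$F(\mathbf X)=\max_i f_i(\mathbf X),\qquad f_i(\mathbf X)=\|\mathbf p_i(\mathbf X)-\mathbf x_i\|,$$

where the norm is Euclidean. The *centre* of camera $i$ is the projective point $\ker\mathtt P_i$, which may be at infinity. A *baseline* is a line containing the centres of cameras $i$ and $j$ for some $i\neq j$. Local minima are not required to be strict.

Hartley and Schaffalitzky [4, Theorem 3.2] state that $D$ is convex and that $F$ has a single minimum on it. There are several known routes to this result.

**Line method.** The original proof studies the rational function $f_i^2$ along a line. It then proves that a maximum of one-variable functions, each with a single minimum, again has a single minimum. Two of our ideas come from that paper: the image of a moving point travels monotonically along a line, and one should examine the worst view at an intermediate point.

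**Cone method.** Kahl [5] and Ke and Kanade [6] observe that the sets $\{f_i\le r\}$ are convex cones, so that $F$ is quasiconvex. Quasiconvexity alone does not exclude false local minima, as the function $\min(t,0)$ shows. It must be strengthened, for example to strict quasiconvexity (see Sim and Hartley [8]) or to pseudoconvexity (Olsson, Eriksson and Kahl [7]).

**Ratio method.** The shortest earlier argument we know for excluding false minima comes from fractional programming [1, 3]. With $r=F(\mathbf X)$, the auxiliary function $\max_i w_i(f_i-r)$ is convex and has the sign of $F-r$. If it is negative at some $\mathbf Y$, it is therefore negative at points arbitrarily near $\mathbf X$. Ties $F(\mathbf Y)=F(\mathbf X)$, and hence uniqueness, need a further argument.

**Angle method.** The closest work on ties is that of Zhang and Chin [9, Lemma 5], who also argue in the image. Starting from a global minimizer, they use cones, tangent planes and a support set to compare its images with those of any other point.

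## 2 Multiple minima, or none

The words "a single minimum" need care. Read as "exactly one minimum point, for all data", they are false in two ways. In both examples below, points have coordinates $(x,y,z)$, the first camera is $\mathbf p_1=(x,y)/z$, and $D=\{z>0\}$.

**A baseline of minima.** Take $\mathbf p_2=(x,y)/(z+1)$, $\mathbf x_1=(1,0)$ and $\mathbf x_2=(-1,0)$. If $x\le0$ then $f_1\ge1$, and if $x\ge0$ then $f_2\ge1$. In either case equality requires $x=y=0$. So $F$ has minimum value 1, attained along the whole positive $z$-axis, which lies on the baseline.

**No minimum.** Take $\mathbf p_2=(x-1,y)/z$, $\mathbf x_1=(0,0)$ and $\mathbf x_2=(1,0)$. The two horizontal residuals differ by $1+1/z$, so

$$F\ge\tfrac12(1+1/z),$$

with equality at $((z+1)/2,0,z)$. The infimum $1/2$ is not attained.

Thus the theorem should say that local minima are global, and that there is at most one of them unless they lie on a baseline. We prove this for arbitrary measurements, with no general-position assumption on the cameras.

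## 3 The $L_\infty$ cost function

We need two standard facts.

**Cameras preserve betweenness.** Let $\mathbf X,\mathbf Y\in D$ and $\mathbf Z=(1-t)\mathbf X+t\mathbf Y$, with $0<t<1$. Applying $\mathtt P_i$ and using (1) gives

$$w_i(\mathbf Z)=(1-t)w_i(\mathbf X)+t\,w_i(\mathbf Y)>0,\qquad
\mathbf p_i(\mathbf Z)=(1-s)\,\mathbf p_i(\mathbf X)+s\,\mathbf p_i(\mathbf Y),\tag{2}$$

where $s=t\,w_i(\mathbf Y)/w_i(\mathbf Z)$ lies strictly between 0 and 1 (compare [2, §2.3.3]).

**Chords run inside a disc.** A point strictly between two distinct points of a closed disc lies in the open disc. Indeed, with the origin at the centre of the disc,

$$\|(1-s)\mathbf u+s\mathbf v\|^2=(1-s)\|\mathbf u\|^2+s\|\mathbf v\|^2-s(1-s)\|\mathbf u-\mathbf v\|^2 .$$

**Theorem 3.1.** *The region $D$ is convex. Let $\mathbf X$ be a local minimum of $F$ on $D$, and let $\mathbf Y\ne\mathbf X$ be a point of $D$ with $F(\mathbf Y)\le F(\mathbf X)$. Then*

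*(a) $F(\mathbf Y)=F(\mathbf X)$, and*

*(b) the line $\mathbf{XY}$ is a baseline.*

*Hence every local minimum is global, and a local minimum that lies on no baseline is the only one.*

**Proof.** The first formula of (2) shows that $D$ is convex. Put $r=F(\mathbf X)$, and let $U\subseteq D$ be an open neighbourhood of $\mathbf X$ on which $F\ge r$.

(a) Take $\mathbf Z\in U$ strictly between $\mathbf X$ and $\mathbf Y$, and any view $i$ with $f_i(\mathbf Z)\ge r$. In this view the images of $\mathbf X$ and $\mathbf Y$ lie in the closed disc of radius $r$ about $\mathbf x_i$. The image of $\mathbf Z$ lies between them but is not in the open disc, so the three images coincide. Therefore $f_i(\mathbf Y)=f_i(\mathbf Z)\ge r$, and $F(\mathbf Y)=r$.

(b) Each such view gives $\mathbf X$ and $\mathbf Y$ the same image, so its centre is on the line $\mathbf{XY}$. We need two such views. If $r=0$, every view qualifies. If $r>0$ and only view $i$ qualifies, shift $\mathbf Z$ slightly so that its $i$-th image moves towards $\mathbf x_i$.¹ That error drops from $r$ to below $r$, and the others stay below $r$ by continuity. This contradicts $F\ge r$ on $U$. ∎

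> ¹ Since $\mathtt P_i$ has rank 3, some $\mathbf V\in\mathbb R^4$ has $\mathtt P_i\mathbf V=(\mathbf x_i^\top,1)^\top$. For small $\varepsilon>0$, replace $\mathbf Z$ by $\mathbf Z+\varepsilon\mathbf V$, rescaled to have last coordinate 1. By (1), this multiplies $\mathbf p_i(\mathbf Z)-\mathbf x_i$ by $w_i(\mathbf Z)/(w_i(\mathbf Z)+\varepsilon)<1$.

This completes the proof of the single-minimum theorem. The remaining remarks of this section describe the two exceptions of Section 2.

**Ties.** Even when there are several minimum points, they form one convex set. If $\mathbf X$ and $\mathbf Y$ both have the minimum cost $r$, then by (2) every image of the segment $\mathbf{XY}$ stays in the corresponding closed disc of radius $r$.

Ties can also be excluded directly from the data. Suppose the centres are pairwise distinct, and let the epipole $\mathbf e_{ij}$ be the image of centre $j$ in view $i$. If $\mathbf X\neq\mathbf Y$ are local minima, the proof gives two views $i,j$ with centres on $\mathbf{XY}$ and with $f_i(\mathbf X)=f_j(\mathbf X)=r$. Then $\mathbf p_i(\mathbf X)=\mathbf e_{ij}$ and $\mathbf p_j(\mathbf X)=\mathbf e_{ji}$, so both epipoles are finite and

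$$\|\mathbf x_i-\mathbf e_{ij}\|^2=\|\mathbf x_j-\mathbf e_{ji}\|^2 .\tag{3}$$

This is a non-trivial polynomial condition on the measurements, which gives the following result.

**Corollary 3.2.** *Suppose the camera centres are pairwise distinct. Then $F$ has at most one local minimum, unless (3) holds for some pair of views with finite epipoles. For fixed cameras, the exceptional measurements form a set of measure zero.*

**Existence.** A minimum can be lost only at infinity or at a camera centre. Suppose that for some $r$ the set $S=\{\mathbf X\in D:F(\mathbf X)\le r\}$ is non-empty and bounded, with no centre in its closure. Let $\mathbf X_k\in S$ converge to $\mathbf X$. The images $\mathbf p_i(\mathbf X_k)$ are bounded, so $w_i(\mathbf X)=0$ would force $\mathtt P_i\mathbf X=\mathbf 0$ by (1), making $\mathbf X$ a centre. Hence $\mathbf X\in D$, and $\mathbf X\in S$ by continuity. So $S$ is compact and $F$ attains its minimum. If the centres are also pairwise distinct and no equation (3) holds, then $F$ has exactly one local minimum.

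## 4 Multiple-view reconstruction

In reconstruction with known rotations [4, Section 4], the unknowns are centres $\mathbf C_i\in\mathbb R^3$ and points $\mathbf X_j\in\mathbb R^3$. Unit vectors $\mathbf x_{ij}$ are measured for some pairs $(i,j)$. For these pairs put

$$\mathbf v_{ij}=\mathbf X_j-\mathbf C_i,\qquad w_{ij}=\mathbf v_{ij}\cdot\mathbf x_{ij},\qquad \mathbf p_{ij}=\mathbf v_{ij}/w_{ij}.$$

The parameter domain is given by the inequalities $w_{ij}>0$, together with linear equations fixing translation and scale. It is therefore convex.

The point $\mathbf p_{ij}$ lies in the plane tangent to the unit sphere at $\mathbf x_{ij}$. Hence $\|\mathbf p_{ij}-\mathbf x_{ij}\|=\tan\theta_{ij}$, where $\theta_{ij}$ is the angle between $\mathbf v_{ij}$ and $\mathbf x_{ij}$. Since $\mathbf v_{ij}$ and $w_{ij}$ are linear in the unknowns, (2) holds along every segment of the domain.

The proof of part (a) used nothing else about the cameras or the dimension. So every local minimum of $\max\tan\theta_{ij}$, or equivalently of $\max\tan^2\theta_{ij}$, is global. As before, the minimizers form a convex set. Uniqueness is not to be expected here, because parameters that appear in no worst measurement can vary, as noted in [4].

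## 5 Projective triangulation

The principal planes $w_i=0$ cut projective space into regions. Given one region, choose the signs of the $\mathtt P_i$ so that its points have representatives with all $w_i>0$. Then change coordinates so that $w_1$ is the last coordinate. The region becomes the set $D$ of Section 1. We have allowed centres at infinity, so Theorem 3.1 applies: a local minimum is the lowest point of its region, and it is the only local minimum there unless it lies on a baseline.

## 6 Pros and cons of the argument

The proof needs no derivatives, cones, auxiliary cost function or notion of generalized convexity. It also needs no lemma about maxima of functions. The only calculations are (2), the identity for a chord, and the shift in footnote 1.

Both geometric facts are old, and the contribution lies in how they are combined. For part (a) alone, the ratio method also takes only a few lines, so the saving there is modest. The larger saving is that one observation, that three images coincide, both excludes a lower point and identifies the ties. We have not found the baseline criterion or condition (3) stated elsewhere, though they may be known to specialists.

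The argument does not supply an algorithm, for which the cone and ratio methods remain the appropriate tools. It also relies on the roundness of the disc, so the uniqueness statement is not claimed for other image norms.

## 7 Conclusions

If a point is at least as good as a local minimum of the $L_\infty$ triangulation cost, then some camera cannot distinguish the two points, and it sees both with the largest error. This is why local minima are global. There are in fact two such cameras, which is why a minimum off the baselines is unique.
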